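\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VB}{V_{\mathrm{BCH}}}
\newcommand{\VE}{V_{\mathrm{EMP}}}

\title{The Exact Minimax Error of Stationary Distribution Correction\\ with Multiple Behavior Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a parametric stationary distribution correction can be learned from the trajectories of several behavior policies. \citet{chen} state that estimating the behavior policy by maximum likelihood never increases the asymptotic mean square error of the kernel min-max estimator. We show that this fails in a two-state example, and we replace the comparison by an exact optimum. For any fixed number of behavior policies, on discrete or continuous spaces, we determine the local asymptotic minimax mean square error, including its constant. A kernel method, variance-weighted estimated mixture policy (VEMP), attains it with no smoothness assumption on the environment. Given the same information about the behavior policy, VEMP is asymptotically at least as accurate as the earlier min-max estimators with any kernel or instrument, and its advantage can be arbitrarily large.
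\end{abstract}

\section{Introduction}

A clinic that changes a dosing rule, or a platform that changes a recommender, wants to know the long-run effect beforehand. Off-policy policy evaluation (OPPE) predicts this effect from logged trajectories, which often come from several earlier policies. Over long horizons the central object is the \emph{stationary distribution correction} $\omega$, the ratio of the long-run state distribution of the target policy to that of the data.

The BCH method of \citet{liu} learns $\omega$ from a min-max problem that involves the exact behavior policy. The estimated mixture policy (EMP) method of \citet{chen} pools the data of all behavior policies and substitutes a maximum likelihood estimate of their mixture. The main theorem of that paper (Theorem 1 in the October 2019 version, extended to several policies in its Proposition 3) concerns a parametric class $\omega_\eta$. It states that EMP estimates $\eta$ with no larger asymptotic mean square error (MSE) than BCH. Later work improved BCH by optimizing its test function when the behavior policy is known \citep{ku,bklm,vmm}. To our knowledge, the smallest error that can be achieved from trajectories has not been determined.

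We determine it here, and obtain three results.
\begin{enumerate}
\item \emph{The stated comparison is false.} In a two-state example, $N$ times the asymptotic variance is $17/64$ for BCH and $31/64$ for EMP (Proposition~\ref{prop:false}). No method that must learn the behavior policy can go below $30/64$ there in the local minimax sense.
\item \emph{The optimum and a method that attains it.} We identify a matrix $V^\star$ and an estimator, VEMP, whose MSE is $(V^\star+o(1))/N$. No estimator does better uniformly over shrinking neighborhoods of the true instance (Theorems~\ref{thm:single} and~\ref{thm:main}). The mixed policy may be known or parametric. The gain over BCH and EMP is unbounded even when they use their best test functions (Corollary~\ref{cor:dom}).
\item \emph{The value of a shared environment.} All trajectories have the same transition law. This fact can lower the optimal error through state-action pairs of positive probability, and only through those. Consequently, on continuous spaces $V^\star$ can strictly exceed the classical semiparametric bound (Proposition~\ref{prop:two}).
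\end{enumerate}

\section{Background and Related Work}

\subsection{Stationary Distribution Correction from Several Trajectories}

The state space $S$ and action space $A$ are Borel subsets of Euclidean spaces, with reference probability measures $\nu$ and $\mu$. Policies are written as densities with respect to $\mu$. The transition kernel $T$ is unknown. The target policy $\pi$ is known and has stationary state distribution $d_\pi$.

We observe $m$ independent trajectories, each in time order. Trajectory $j$ has $N_j=w_jN$ steps and follows a policy $\pi_j$, with state kernel $P_j$ and stationary distribution $d_j$. The number $m$ and the weights $w_j>0$, which sum to one, are fixed. The $\pi_j$ need not be known or distinct. As in \citet{chen}, the pooled distribution $d_0$ and the \emph{mixed policy} $\pi_0$ are defined by
\[
d_0=\sum_j w_jd_j,\qquad d_0(ds)\,\pi_0(a|s)=\sum_j w_j\,d_j(ds)\,\pi_j(a|s),
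\]
and the correction is $\omega=d_\pi/d_0$.

Write $x=(s,a)$ and $z=(j,x,s')$, and let $Q$ be the law $w_j\,d_j(ds)\,\pi_j(a|s)\mu(da)\,T(ds'|x)$ of $z$. We use $E$ and $\|\cdot\|$ for the mean and the $L^2$ norm under $Q$, and $E_j$ for the mean given $j$. The average over the $N$ observed tuples is $E_N$, and $\EE$ is the expectation over the data. The average reward of $\pi$ equals $E[\omega(s)\,r(x)\,\pi(a|s)/\pi_0(a|s)]$.

We are given classes $\{\omega_\eta\}$ and $\{\pi_\theta\}$ such that
\begin{equation}\label{eq:model}
\omega\propto\omega_{\eta_0},\qquad \pi_0=\pi_{\theta_0},
\end{equation}
and we put $\beta=(\eta,\theta)$. A known mixed policy is the case where $\theta$ is absent. This is the model of \citet{chen}, except that we specify $\omega$ only up to a constant, as \citet{vmm} do, since the min-max equation does not determine the constant. That equation is
\[
E[\Delta_{\beta_0}f(s')]=0\ \text{ for all } f,\qquad
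\Delta_\beta=\rho_\beta(x)-\omega_\eta(s'),\qquad
\rho_\beta(x)=\omega_\eta(s)\frac{\pi(a|s)}{\pi_\theta(a|s)} .
\]
A function or derivative written without its parameter is evaluated at $\beta_0$.

\subsection{Exact Versus Estimated Behavior Policies}

In ordinary importance sampling, a maximum likelihood estimate of the sampling law gives no larger asymptotic variance than the true law \citep{henmi,hanna}. \citet{zhou} study this effect for history-dependent estimates, and find that more history can harm marginalized importance sampling. In missing-data problems, \citet{prokhorov} explain the effect by treating the score equations as additional moment conditions. We use their point of view.

\subsection{Efficient Estimation}

Efficiency theory for OPPE mostly concerns the policy value. See \citet{ku} and \citet{uehara} for discounted rewards, \citet{liao} for average rewards, and \citet{ksu} for bandits with several loggers. State-action corrections can be learned without a model of the behavior policy \citep{dualdice,fore}.

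For the parameter $\eta$, the closest work is that of \citet{ku}, \citet{bklm} and \citet{vmm}. They treat $E[\Delta\,|\,s']=0$ as a conditional moment restriction with a known behavior policy. The variational method of moments of \citet{vmm} is efficient for independent tuples when this restriction is all that is known. Our model contains more information, so their bound can be improved.

Our estimator uses optimal moment weighting \citep{hansen} in its regularized form \citep{carrasco,vmm}. Martingale descriptions of efficiency for Markov chains are due to \citet{greenwood} and \citet{kessler}, and \citet{sueishi} treats finitely many moment conditions for general time series. Our lower bound hides dependence at scales that the sample cannot resolve. This idea comes from \citet{ritov}, \citet{robins} and \citet{shah}. Here it has to be carried out for Markov chains, while keeping the infinite-dimensional constraint~(\ref{eq:model}) exact.

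\section{Single Behavior Policy}\label{sec:single}

We begin with $m=1$. Section~\ref{sec:compare} computes the errors of BCH and EMP, and Section~\ref{sec:opt} gives the optimum. The definitions are written so that they also apply for $m>1$.

The precise conditions are in Appendix~\ref{app:assume}. Assumption~\ref{as:1}, which is in force throughout, asks for uniformly ergodic behavior chains and bounded, identifiable classes that are smooth in $\beta$. Assumption~\ref{as:2}, used only for minimax statements, asks for $\pi\ne\pi_0$ and for densities bounded above and below.

\subsection{The Error with Exact and with Estimated Behavior Policy}\label{sec:compare}

For a function $g(z)$, define its \emph{martingale part} by
\begin{equation}\label{eq:M}
Mg=g-E_jg+U_j(s')-U_j(s),\qquad U_j=\sum_{n\ge0}P_j^n\big(E[g\,|\,j,s=\cdot\,]-E_jg\big).
\end{equation}
Then $E[Mg\,|\,j,s]=0$, and $\|Mg\|^2$ is the asymptotic variance of $\sqrt N E_Ng$.

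Let $\uu=\nabla_\theta\log\pi_\theta(a|s)$ and $J=E[\uu\uu^\top]$. Fix a vector $c$. An \emph{instrument} is a function $f\in L^2(d_0)$ with $E[f(s')\nabla_\eta\Delta]=c$. Write $\Delta f$ for $\Delta\cdot f(s')$, and put
\[
y_f=E[f(s')\nabla_\theta\Delta],\qquad \tilde y_f=E[\uu\,M(\Delta f)],\qquad h_f=y_f^\top J^{-1}\uu .
\]
To first order, the error in $c^\top\eta$ is $-E_N[\Delta f]$ for BCH and $-E_N[\Delta f+h_f]$ for EMP, where the kernel determines $f$ (Appendix~\ref{app:props}). Optimal weighting of the restriction $E[\Delta\,|\,s']=0$ changes only $f$. The asymptotic variances of these methods are therefore
\[
\VB(f)=\|M(\Delta f)\|^2,\qquad \VE(f)=\|M(\Delta f+h_f)\|^2 .
\]

\begin{proposition}\label{prop:false}
For $m=1$,
\begin{equation}\label{eq:diff}
\VE(f)-\VB(f)=(y_f+\tilde y_f)^\top J^{-1}(y_f+\tilde y_f)-\tilde y_f^\top J^{-1}\tilde y_f .
\end{equation}
There is an instance with two states, two actions, scalar $\eta$ and $\theta$, and $\omega=\omega_{\eta_0}$, in which the Gaussian-kernel estimators satisfy
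\[
\lim_N N\,\EE(\eta^{\mathrm{BCH}}-\eta_0)^2=\tfrac{17}{64},\qquad
\liminf_N N\,\EE(\eta^{\mathrm{EMP}}-\eta_0)^2\ge\tfrac{31}{64}.
\]
\end{proposition}

The argument of \citet{henmi} corresponds to $y_f+\tilde y_f=0$. It relies on the estimand being unaffected by the sampling policy, whereas $\omega$ has $d_0$ in its denominator. In the proof of \citet{chen}, the last step in effect requires $E[\partial_\eta\Delta\,|\,s']=0$. In our example this conditional mean is $-s'$.

\subsection{The Smallest Attainable Error}\label{sec:opt}

Each half of (\ref{eq:model}) supplies a family of test functions. For $f\in L^2(d_0)$ and $h\in L^2(d_0\times\mu)$, let
\begin{equation}\label{eq:g}
g_\beta(z)=\Delta_\beta f(s')+h(s,a)-\int h(s,a')\pi_\theta(a'|s)\,\mu(da'),\qquad \dot g=E[\nabla_\beta g].
\end{equation}
Let $\mathcal G$ be the linear space of these functions. Each has $Eg=0$. For $m=1$, define $V^\star$ by
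\[
c^\top V^\star c=\inf\{\|Mg\|^2:\ g\in\mathcal G,\ \dot g=c\}.
\]

Let $\mathcal N(\varepsilon)$ be the set of instances $(T',\pi_1',\dots,\pi_m',\beta')$ that satisfy (\ref{eq:model}) with parameter $\beta'$, have $|\beta'-\beta_0|\le\varepsilon$, and have densities within $\varepsilon$ of those of $(T,\pi_1,\dots,\pi_m)$ in supremum norm. The local minimax risk is
\[
\mathcal R_N(c,\varepsilon)=\inf_{\hat\gamma}\ \sup_{\mathcal N(\varepsilon)}\ N\,\EE'(\hat\gamma-c^\top\beta')^2 ,
\]
where the infimum is over all estimators.

\begin{thm}\label{thm:single}
Let $m=1$. The VEMP estimator $\hat\beta$ of Section~\ref{sec:method} satisfies
$N\,\EE[(\hat\beta-\beta_0)(\hat\beta-\beta_0)^\top]\to V^\star$. The $\eta$-block of $V^\star$ is given by
\begin{equation}\label{eq:single}
c^\top V^\star_{\eta\eta}c=\inf_{\text{instruments }f}\Big\{E\,\mathrm{Var}\big(M(\Delta f)\,\big|\,s,a\big)+(y_f+\tilde y_f)^\top J^{-1}(y_f+\tilde y_f)\Big\},
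\end{equation}
where the second term is absent if the behavior policy is known. Under Assumption~\ref{as:2}, $\mathcal R_N(c,\varepsilon_N)\to c^\top V^\star c$ for every $c$, provided $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$.
\end{thm}

The first term of (\ref{eq:single}) is the noise of the transitions. The second is the price of learning the behavior policy. All other noise from the sampled actions can be removed. This gives a valid form of the comparison that \citet{chen} sought, and it holds for every $m$.

\begin{corollary}\label{cor:dom}
Let $\hat\eta$ be the VEMP estimate, and let $\hat\eta^\circ$ be the VEMP estimate when $\theta_0$ is given. For every $m$, every $c$ and every instrument $f$,
\[
\lim_N N\,\EE\big(c^\top(\hat\eta-\eta_0)\big)^2\le\VE(f),\qquad
\lim_N N\,\EE\big(c^\top(\hat\eta^\circ-\eta_0)\big)^2\le\min\{\VB(f),\VE(f)\}.
\]
In each inequality, the ratio of the right side to the left side can be arbitrarily large, even after minimizing over $f$.
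\end{corollary}

\section{VEMP for Multiple Behavior Policies}\label{sec:multi}

With several trajectories there is a third source of information: under $Q$, the next state $s'$ is independent of the label $j$ given $x$. Let $X_0$ be the countable set of atoms of $\nu\times\mu$. It consists of all pairs in a discrete task, and it is empty if $\nu$ or $\mu$ has no atoms. For $\xi$ with $E[\xi\,|\,j,s]=0$, put
\begin{equation}\label{eq:Pi}
\Pi\xi=\xi-\one_{X_0}(x)\big(v-E[v\,|\,x,s']\big),\qquad v=\xi-E[\xi\,|\,j,x].
\end{equation}
Thus $\Pi$ averages the transition noise over the labels, but only on $X_0$. The general definition of $V^\star$ is
\begin{equation}\label{eq:Vstar}
c^\top V^\star c=\inf\{\|\Pi Mg\|^2:\ g\in\mathcal G,\ \dot g=c\}.
\end{equation}
For $m=1$ the map $\Pi$ is the identity, so the two definitions agree.

\subsection{VEMP Method}\label{sec:method}

Let $\phi(s)$ and $\chi(x)$ be the feature maps of Gaussian kernels on $S$ and $S\times A$. Let $\ee_j$ and $\ee_x$ be the unit vectors of $\mathbb R^m$ and $\ell^2(X_0)$, with $\ee_x=0$ for $x\notin X_0$. Let $\hat q(x)$ be the fraction of tuples at $x$. Let $\hat p(x)$ and $\hat\phi(x)$ be the averages of $\ee_j$ and $\phi(s')$ over those tuples, or zero if there are none. We collect the three kinds of information in one vector of a separable Hilbert space $\mathcal H$:
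\[
\hat\psi_\beta(z)=\Big(\Delta_\beta\phi(s'),\ \ \chi(x)-\!\int\!\chi(s,a')\pi_\theta(a'|s)\mu(da'),\ \ \hat q(x)^2\,\ee_x\otimes(\ee_j-\hat p(x))\otimes(\phi(s')-\hat\phi(x))\Big).
\]
VEMP has three steps.
\begin{enumerate}
\item Compute a pilot $\check\beta$ that minimizes $\|E_N\hat\psi_\beta\|_{\mathcal H}$ over the parameter set $B$. Put $\hat D=\nabla_\beta E_N\hat\psi_{\check\beta}$.
\item Take $n_j=\lfloor N_j/\ell\rfloor$ consecutive blocks of length $\ell=\lfloor\sqrt N\rfloor$ from trajectory $j$. Center $\hat\psi_{\check\beta}$ at its average over that trajectory, and let $\hat Y_{ji}$ be $\ell^{-1/2}$ times its sum over block $i$. Put $\hat\Sigma=\sum_j(w_j/n_j)\sum_i\hat Y_{ji}\otimes\hat Y_{ji}$.
\item With $\lambda=N^{-1/12}$, solve
\begin{equation}\label{eq:minmax}
\hat b=\arg\min_b\ \max_{F\in\mathcal H}\ \Big\{2\big\langle F,\,E_N\hat\psi_{\check\beta}+\hat Db\big\rangle-\big\langle F,(\hat\Sigma+\lambda)F\big\rangle\Big\},
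\end{equation}
taking $\hat b=0$ if $\hat D$ is not injective. Output the projection $\hat\beta$ of $\check\beta+\hat b$ onto $B$.
\end{enumerate}

Let $\psi_\beta$ be $\hat\psi_\beta$ with $\hat q,\hat p,\hat\phi$ replaced by $q(x)=Q(\{x\})$, $p(x)=E[\ee_j|x]$ and $\bar\phi(x)=E[\phi(s')|x]$. Define
\[
D=E[\nabla_\beta\psi],\qquad \Sigma=E[M\psi\otimes M\psi],\qquad V_\lambda=\big(D^*(\Sigma+\lambda)^{-1}D\big)^{-1}.
\]

\begin{thm}\label{thm:main}
Let $m\ge1$.
\begin{enumerate}
\item[(i)] There are constants $C$ and $N_0$ such that, for all $N\ge N_0$ and all $c$,
\begin{equation}\label{eq:finite}
\Big(N\,\EE\big(c^\top(\hat\beta-\beta_0)\big)^2\Big)^{1/2}\le(c^\top V_\lambda c)^{1/2}+C|c|N^{-1/8}.
\end{equation}
Moreover $V_\lambda\downarrow V^\star$ as $\lambda\downarrow0$, and
\[
N\,\EE[(\hat\beta-\beta_0)(\hat\beta-\beta_0)^\top]\to V^\star,\qquad \sqrt N(\hat\beta-\beta_0)\Rightarrow \mathrm N(0,V^\star).
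\]
\item[(ii)] Let Assumption~\ref{as:2} hold, and let $\varepsilon_N\to0$ and $N^{1/4}\varepsilon_N\to\infty$. Then, for every $c$,
\[
\lim_N\mathcal R_N(c,\varepsilon_N)=\lim_N\ \sup_{\mathcal N(\varepsilon_N)}N\,\EE'\big(c^\top(\hat\beta-\beta')\big)^2=c^\top V^\star c .
\]
If $m=1$ or $X_0=S\times A$, the condition $N^{1/4}\varepsilon_N\to\infty$ can be weakened to $N^{1/2}\varepsilon_N\to\infty$.
\end{enumerate}
\end{thm}

Part (i) is proved in Appendix~\ref{app:upper} and part (ii) in Appendix~\ref{app:lower}.

\subsection{What Can Be Gained Beyond Pooling}

\citet{chen} ask whether EMP can be improved by estimating the individual behavior policies and reweighting their data. For the correction parameter, Theorem~\ref{thm:main} shows how far any such scheme can go. The lower bound applies to all procedures, and VEMP reaches it without a model of any individual $\pi_j$. The next result shows that both the separate trajectories and the set $X_0$ affect the answer.

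\begin{proposition}\label{prop:two}
There is a finite instance with $m=2$, a known mixed policy and scalar $\eta$ that has the following property. Let $V_{\rm fin}$ be its value of $V^\star$. Let $V_{\rm cont}$ be the value after a uniform $[0,1]$ coordinate, drawn afresh at each step, is appended to the state. Let $V_0$ be the value for a single trajectory of the mixed policy. Then
\[
V_{\rm fin}<V_{\rm cont}<V_0 .
\]
In the enlarged instance, every one-parameter submodel that is twice continuously differentiable in supremum norm has Cram\'er--Rao bound at most $V_{\rm fin}$.
\end{proposition}

So two behavior policies can be more informative than their mixture. Also, the usual method of least favorable smooth submodels cannot prove Theorem~\ref{thm:main}(ii), because it gives too small a constant.

\section{An Exactly Solvable Example}\label{sec:example}

Let $S=A=\{-1,1\}$ with uniform reference measures. For $\alpha,\gamma\in(0,1)$, take
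\[
T(s'|s,a)=1+\gamma as',\qquad \pi(a|s)=1+\alpha a,\qquad \pi_\theta(a|s)=1+\theta a,\qquad \omega_\eta(s)=1+\eta s .
\]
Let $m=1$ and $\theta_0=0$. Then $d_0$ is uniform and $\omega=\omega_{\eta_0}$ with $\eta_0=\alpha\gamma$. Both assumptions hold when $B$ is a compact rectangle in $(-1,1)^2$ with $\beta_0$ in its interior. Write $\eta$ for $\eta_0$, and put $V_0=(1-\gamma^2)(\alpha^2+\eta^2)(1+\eta^2)$. Appendix~\ref{app:props} derives the following asymptotic variances.

\begin{center}
\begin{tabular}{lll}
\hline
Method & Uses $\theta_0$ & Asymptotic variance\\
\hline
BCH, Gaussian kernel & yes & $V_0+\gamma^2\eta^2(1+\eta^2)$\\
BCH, best instrument & yes & $V_0+\gamma^2\eta^2(1-\eta^2)^2/(1+\eta^2)$\\
VEMP & yes & $V_0$\\
EMP, Gaussian kernel & no & $V_0+\gamma^2(1-\eta^2)^2+\gamma^2\eta^2$\\
EMP, best instrument & no & $V_0+\gamma^2(1-\eta^2)^2$\\
VEMP & no & $V_0+\gamma^2(1-\eta^2)^2$\\
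\hline
\end{tabular}
\end{center}

\textbf{Exact versus estimated policy.} With the Gaussian kernel, $\VE-\VB=\gamma^2(1-2\eta^2)$, which takes both signs. At $\alpha=\gamma=1/2$, the first, fourth and last rows equal $17/64$, $31/64$ and $30/64$. As $\alpha\to0$, the ratio $\VE/\VB$ tends to infinity.

\textbf{Size of the improvement.} As $\gamma\to1$ with $\alpha$ fixed, $V_0$ tends to zero and every other row has a positive limit. The remaining error of the other methods then comes from the sampled actions.

\section{Conclusion}

Estimating the behavior policy can either help or harm the min-max estimator of a stationary distribution correction. The best possible error is given by (\ref{eq:Vstar}), and a variance-weighted min-max step attains it. Our results assume correctly specified classes and a fixed number of long trajectories, and the minimax statement needs densities bounded away from zero. Two questions remain. What is the optimum when the number of trajectories grows with $N$? How much smoothness is needed before a shared transition law becomes useful on a continuous space?

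\appendix

\section{Kernel Method}\label{app:kernel}

A Gaussian feature map has norm one, and its integral against a finite signed Borel measure vanishes only if the measure is zero \citep{sri}. Hence its reproducing kernel Hilbert space (RKHS) is dense in $L^2$ of every Borel probability measure. We use no other property of the kernels.

With $\hat W=(\hat\Sigma+\lambda)^{-1}$, problem (\ref{eq:minmax}) has the solution
\[
\hat b=-\hat L\,E_N\hat\psi_{\check\beta},\qquad \hat L=\hat V\hat D^*\hat W,\qquad \hat V=(\hat D^*\hat W\hat D)^{-1}.
\]
The operator $\hat\Sigma$ has rank $O(\sqrt N)$. By the Woodbury identity, $\hat b$ can be computed from kernel evaluations and the inversion of matrices of order $O(\sqrt N)$.

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}

\subsection{Assumptions}\label{app:assume}

\begin{assumption}\label{as:1}
The following hold for some constant $C_0$.
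\begin{enumerate}
\item[(a)] $\sup_s\|P_j^n(s,\cdot)-d_j\|_{\rm TV}\le C_0e^{-n/C_0}$ for all $j$ and $n$. The target chain has a unique invariant probability measure.
\item[(b)] The parameter set $B$ is compact and convex. The functions $\omega_\eta(s)$ and $\pi_\theta(a|s)$ lie in $[1/C_0,C_0]$ and have two continuous derivatives in $\beta$, bounded by $C_0$. Also $\pi(a|s)\le C_0$.
\item[(c)] Exactly one $\beta_0\in B$ satisfies (\ref{eq:model}) almost everywhere, and it is an interior point. The matrices $J$ and $\mathrm{Cov}_{d_0}(\nabla_\eta\log\omega_{\eta_0})$ are nonsingular.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:2}
The kernel $T$ has a $\nu$-density. This density and all $\pi_j$ lie in $[1/C_0,C_0]$. The policies $\pi$ and $\pi_0$ differ on a set of positive $\nu\times\mu$ measure. The trajectories start from $\nu$.
\end{assumption}

In this appendix the initial states are arbitrary. We write $Z=O_*(a_N)$ if $(\EE\|Z\|^r)^{1/r}\le C_ra_N$ for every finite $r$. By H\"older's inequality, such bounds multiply.

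\subsection{Three Lemmas}

Let $\Xi_0=\{\xi\in L^2(Q):E[\xi|j,s]=0\}$, and let
\[
\mathcal Z=\{\xi\in L^2(Q):\ \xi=0\text{ off }X_0,\ E[\xi|j,x]=0,\ E[\xi|x,s']=0\}\subset\Xi_0 .
\]
Since $j$ and $s'$ are independent given $x$, the term subtracted in (\ref{eq:Pi}) lies in $\mathcal Z$. On $X_0$, what remains is a function of $(j,x)$ plus a function of $(x,s')$, so it is orthogonal to $\mathcal Z$. Thus $\Pi$ is the orthogonal projection of $\Xi_0$ onto $\Xi=\Xi_0\ominus\mathcal Z$.

\begin{lemma}\label{lem:mart}
The map $M$ is bounded from $L^2(Q)$ to $\Xi_0$ and is the identity on $\Xi_0$. Let $g$ be bounded, with values in a separable Hilbert space. Then $Mg$ is bounded, and over any $n$ consecutive tuples of trajectory $j$,
\[
\textstyle\sum(g-E_jg)=\sum Mg+O(1)=O_*(\sqrt n).
\]
In particular $E_Ng-Eg=E_NMg+O(1/N)=O_*(N^{-1/2})$. Furthermore,
\begin{equation}\label{eq:second}
N\,\EE[E_NMg\otimes E_NMg]=E[Mg\otimes Mg]+O(1/N),
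\end{equation}
and $\sqrt NE_NMg\Rightarrow\mathrm N(0,\|Mg\|^2)$ for real $g$.
\end{lemma}

\begin{proof}
The operator $P_j^n-d_j$ has geometrically decaying norm on $L^\infty(d_j)$ and norm at most $2$ on $L^1(d_j)$. By Riesz--Thorin interpolation, its norm on $L^2(d_j)$ decays geometrically. So the series in (\ref{eq:M}) defines a bounded operator on $L^2$, and also in supremum norm. It vanishes for $g\in\Xi_0$.

Along a trajectory the terms $U_j(s')-U_j(s)$ telescope, and the values of $Mg$ are martingale differences. For $r\ge2$, martingale differences in a Hilbert space satisfy \citep{burkholder}
\begin{equation}\label{eq:burk}
\textstyle\|\sum_iZ_i\|_{L^r}\le C_r\big(\sum_i\|Z_i\|_{L^r}^2\big)^{1/2}.
\end{equation}
This gives the $O_*$ bounds. The differences are orthogonal, and the law of the $n$th tuple converges geometrically in total variation, which gives (\ref{eq:second}). The last claim is the martingale central limit theorem.
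\end{proof}

\begin{lemma}\label{lem:id}
Let $\Psi(\beta)=E\psi_\beta$. Then $\Psi(\beta_0)=0$, and there is $c_0>0$ such that $\|\Psi(\beta)\|\ge c_0|\beta-\beta_0|$ on $B$ and $\|Db\|\ge c_0|b|$ for all $b$.
\end{lemma}

\begin{proof}
The third component of $\Psi$ is zero by conditional independence. By Appendix~\ref{app:kernel}, the second vanishes exactly when $\pi_\theta=\pi_0$. In that case the first vanishes exactly when $\omega_\eta d_0$ is invariant for the target chain, that is, when $\omega_\eta\propto\omega$. So $\beta_0$ is the only zero of $\Psi$.

Suppose $Db=0$ with $b=(b_\eta,b_\theta)$. The second component gives $b_\theta^\top\uu=0$, so $b_\theta=0$. The first then says that $(b_\eta^\top\nabla_\eta\omega_{\eta_0})d_0$ is an invariant finite signed measure. Its positive and negative parts are invariant too, so it is a multiple of $d_\pi$. Thus $b_\eta^\top\nabla_\eta\log\omega_{\eta_0}$ is constant, and $b_\eta=0$. Taylor's formula near $\beta_0$ and compactness elsewhere give $c_0$.
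\end{proof}

For $F=(F_1,F_2,F_3)\in\mathcal H$, let $g^F\in\mathcal G$ have $f=F_1$ and $h=F_2$. The third component $\psi^{(3)}$ of $\psi$ does not depend on $\beta$, and $\langle F_3,\psi^{(3)}\rangle\in\mathcal Z$. Hence
\begin{equation}\label{eq:F}
D^*F=\dot g^F,\qquad \langle F,M\psi\rangle=Mg^F+\langle F_3,\psi^{(3)}\rangle .
\end{equation}
Since $D^*$ is onto, there is a linear map $c\mapsto g^c$ with $\dot g^c=c$. The infimum in (\ref{eq:Vstar}) is the squared distance from $\Pi Mg^c$ to the subspace $\{\Pi Mg:\dot g=0\}$. So it is indeed a nonnegative quadratic form in $c$.

Put $W=(\Sigma+\lambda)^{-1}$ and $L=L_\lambda=V_\lambda D^*W$. Then $LD=I$ and $L(\Sigma+\lambda)L^*=V_\lambda$.

\begin{lemma}\label{lem:V}
We have $V^\star\preceq L\Sigma L^*\preceq V_\lambda$, and $V_\lambda\downarrow V^\star$ as $\lambda\downarrow0$.
\end{lemma}

\begin{proof}
By (\ref{eq:F}), $\langle F,\Sigma F\rangle\ge\|\Pi Mg^F\|^2$. Taking $F=L^*c$ gives the first inequality, and the second is immediate. Since
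\[
c^\top V_\lambda c=\min\{\langle F,(\Sigma+\lambda)F\rangle:D^*F=c\},
\]
this quantity decreases to $\inf\{\langle F,\Sigma F\rangle:D^*F=c\}$. It remains to bound this infimum by $c^\top V^\star c$.

The functions $\langle F_3,\psi^{(3)}\rangle$ are dense in $\mathcal Z$. Indeed, suppose $\xi\in\mathcal Z$ is orthogonal to all of them. It is also orthogonal to all functions of $(j,x)$ and of $(x,s')$. Therefore $E[\xi\,\one\{x=x_0,j=k\}f(s')]=0$ for every $x_0$ with $q(x_0)>0$, every $k$ and every $f$ in the RKHS. This forces $\xi=0$.

Now fix $g\in\mathcal G$ with $\dot g=c$. Choose a sequence $F$ with $F_1\to f$, $F_2\to h$ and $\langle F_3,\psi^{(3)}\rangle\to\Pi Mg-Mg$ in $L^2$. Then $\langle F,M\psi\rangle\to\Pi Mg$ and $D^*F\to c$. Adding $D(D^*D)^{-1}(c-D^*F)$ to $F$ makes the constraint exact, and this term tends to zero in $\mathcal H$.
\end{proof}

\subsection{Expansion of the Estimator}

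\emph{Step 1: the third component.} We can write
\[
\hat\psi^{(3)}=\ee_x\otimes(\hat q\,\ee_j-\hat q\hat p)\otimes(\hat q\,\phi(s')-\hat q\hat\phi).
\]
Here $\hat q$, $\hat q\hat p$ and $\hat q\hat\phi$ are the $x$-coordinates of $E_N\ee_x$, $E_N[\ee_x\otimes\ee_j]$ and $E_N[\ee_x\otimes\phi(s')]$. By Lemma~\ref{lem:mart}, $\sup_{z,\beta}\|\hat\psi_\beta-\psi_\beta\|=O_*(N^{-1/2})$.

The averages are closer than this. Let $Z^1,Z^2,Z^3$ be the empirical means of
\[
\ee_x\otimes(\ee_j-p),\qquad \ee_x\otimes(\phi(s')-\bar\phi),\qquad \ee_x\otimes(\ee_j-p)\otimes(\phi(s')-\bar\phi).
\]
Each of these functions has $Q$-mean zero, so each $Z^i$ is $O_*(N^{-1/2})$. Expanding the empirical covariance at $x$ shows that the $x$-coordinate of $E_N(\hat\psi^{(3)}-\psi^{(3)})$ is
$(\hat q(x)^2-q(x)^2)Z^3_x-\hat q(x)Z^1_x\otimes Z^2_x$. Hence
\begin{equation}\label{eq:orth}
E_N\hat\psi_{\beta_0}=E_N\psi+O_*(1/N)=E_NM\psi+O_*(1/N).
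\end{equation}

\emph{Step 2: the pilot.} Let $G(\beta)=(E_N-E)\psi_\beta$. For $r>\dim\beta$, Morrey's inequality on $B$ gives
\[
\sup_B\|G\|^r\le C_r\int_B\big(\|G\|^r+\|\nabla G\|^r\big)\,d\beta .
\]
With Lemma~\ref{lem:mart} and Step 1, this yields $\sup_B\|E_N\hat\psi_\beta-\Psi(\beta)\|=O_*(N^{-1/2})$. By the definition of $\check\beta$, the norm $\|\Psi(\check\beta)\|$ is at most twice this supremum. Lemma~\ref{lem:id} gives $\check\beta-\beta_0=O_*(N^{-1/2})$, and hence $\hat D-D=O_*(N^{-1/2})$.

\emph{Step 3: the covariance.} Let $Y_{ji}$ be $\ell^{-1/2}$ times the sum of $M\psi$ over block $i$ of trajectory $j$. By Lemma~\ref{lem:mart} and Steps 1 and 2, uniformly in $i$,
\[
Y_{ji}=O_*(1),\qquad \hat Y_{ji}-Y_{ji}=O_*(\ell^{-1/2}+\ell^{1/2}N^{-1/2})=O_*(N^{-1/4}).
\]
As in (\ref{eq:second}), the conditional mean of $Y_{ji}\otimes Y_{ji}$ given the earlier blocks is $E_j[M\psi\otimes M\psi]+O(1/\ell)$. Apply (\ref{eq:burk}), in the space of Hilbert--Schmidt operators, to the deviations from these conditional means. Since $n_j$ has order $\sqrt N$, we get $\hat\Sigma-\Sigma=O_*(N^{-1/4})$.

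\emph{Step 4: the weights.} We work on the event that $\|\hat\Sigma-\Sigma\|\le1$ and $\|\hat D-D\|\le c_0/2$. Its complement has probability $O(N^{-r})$ for every $r$. On this event $V_\lambda$ and $\hat V$ are bounded. Since $\lambda LL^*\preceq V_\lambda$ and $\lambda\hat L\hat L^*\preceq\hat V$, both $L$ and $\hat L$ have norm $O(\lambda^{-1/2})$.

Let $\Omega=W-WDV_\lambda D^*W$. Then $0\preceq\Omega\preceq W\preceq\lambda^{-1}I$, $D^*\Omega=0$ and $I-DL=(\Sigma+\lambda)\Omega$. Using $\hat L\hat D=I$ and $\hat L(\hat\Sigma+\lambda)=\hat V\hat D^*$, we obtain
\begin{align*}
\hat L-L&=\hat L(I-DL)+\hat L(D-\hat D)L\\
&=\hat L(\Sigma-\hat\Sigma)\Omega+\hat V(\hat D-D)^*\Omega+\hat L(D-\hat D)L=O_*(\lambda^{-3/2}N^{-1/4})=O_*(N^{-1/8}).
\end{align*}

\emph{Step 5: conclusion.} Taylor's formula at $\check\beta$ and (\ref{eq:orth}) give
\[
\check\beta+\hat b-\beta_0=-\hat L\big(E_NM\psi+O_*(1/N)\big).
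\]
This is $O_*(N^{-11/24})$, so the projection onto $B$ is inactive outside an event of probability $O(N^{-r})$ for every $r$. The exceptional events are negligible because $B$ is bounded. Therefore
\begin{equation}\label{eq:exp}
\sqrt N(\hat\beta-\beta_0)=-\sqrt N\,L\,E_NM\psi+O_*(N^{-1/8}).
\end{equation}
By (\ref{eq:second}), the leading term has second moment matrix $L\Sigma L^*+O(1/(\lambda N))$. Lemma~\ref{lem:V} now gives (\ref{eq:finite}) and the convergence of the MSE. The constants depend only on $C_0$, $c_0$, the weights $w_j$, the set $B$, and a lower bound on the distance from $\beta_0$ to $\partial B$.

For normality, consider $\xi_\lambda=\langle L_\lambda^*c,M\psi\rangle$. By Lemma~\ref{lem:V}, as $\lambda\to0$ its norm tends to the infimum of the norm over the convex set $\{\langle F,M\psi\rangle:D^*F=c\}$. By the parallelogram law, $\xi_\lambda$ is Cauchy in $L^2(Q)$. Apply the central limit theorem to $\xi_{\lambda'}$ for fixed $\lambda'$, bound $\sqrt NE_N(\xi_\lambda-\xi_{\lambda'})$ by (\ref{eq:second}), and let $\lambda'\to0$. \qed

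\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

In this appendix distributions are identified with their densities, $dx$ means $\nu(ds)\mu(da)$, and $\|\cdot\|_r$ is the $L^r$ norm for the reference measures. Fixed null sets are almost surely never visited, so we modify densities on them freely.

Suppose $k(x,s')$ is a conditional density of $(a,s')$ given $s$ that lies between two positive constants. By Doeblin's argument, its state kernel $P$ is a strict contraction on the functions in $L^1(\nu)$ with integral zero. Its stationary density $d$ lies between the same two constants, and its $n$-step densities converge to $d$ uniformly at a geometric rate. For two such kernels, $d'-d=(d'-d)P+d'(P'-P)$. Bounding this first in $L^1$ and then pointwise gives
\begin{equation}\label{eq:pert}
\|d'-d\|_r\le C\|k'-k\|_r,\qquad r\in\{2,\infty\}.
\end{equation}

\subsection{The Uniform Upper Bound}

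For small $\varepsilon$, all instances in $\mathcal N(\varepsilon)$ satisfy Assumption~\ref{as:1}(a) with a common constant. By (\ref{eq:pert}), their functions $\Psi'$ satisfy $\sup_B\|\nabla\Psi'-\nabla\Psi\|=O(\varepsilon)$. Lemma~\ref{lem:id} and the continuity of $\nabla\Psi$ give $c_1>0$ such that $\|\Psi(\beta)-\Psi(\beta')\|\ge c_1|\beta-\beta'|$ for all $\beta\in B$ and all $\beta'$ near $\beta_0$. Since $\Psi'(\beta')=0$, the conclusion of Lemma~\ref{lem:id} holds throughout $\mathcal N(\varepsilon)$ with constant $c_1/2$. So (\ref{eq:finite}) holds there with common constants.

As $\varepsilon\to0$, we have $D'\to D$ and $\Sigma'\to\Sigma$ uniformly over $\mathcal N(\varepsilon)$, because the series in (\ref{eq:M}) converges uniformly and each of its terms is continuous. Fix $\lambda'>0$. For large $N$ we have $V'_\lambda\preceq V'_{\lambda'}$, and $V'_{\lambda'}\to V_{\lambda'}$. The upper limit of the maximal risk of VEMP is therefore at most $c^\top V_{\lambda'}c$. Letting $\lambda'\to0$ bounds it by $c^\top V^\star c$.

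\subsection{Restoring the Model Exactly}

Consider $m$ stationary chains with pooled density $Q'(x,s')$, whose marginals are $q'(x)$ and $d'(s)$. Define their \emph{residuals} at $\beta$ by
\[
R_1(s')=\int\Delta_\beta(x,s')\,Q'(x,s')\,dx,\qquad R_2(x)=q'(x)-d'(s)\pi_\theta(a|s).
\]
The mean of $g_\beta$ under $Q'$ is then $\int fR_1\,d\nu+\int hR_2\,dx$.

\begin{lemma}\label{lem:repair}
There are $\varepsilon_0,C>0$ with the following property. Let $(T',\pi_1',\dots,\pi_m')$ be any instance within $\varepsilon\le\varepsilon_0$ of the true one in supremum norm, and let $|\beta-\beta_0|\le\varepsilon$. Then there is $(T'',\pi_1'',\dots,\pi_m'',\beta)\in\mathcal N(C\varepsilon)$ such that the data laws of the two instances are within
$C\sqrt N(\|R_1\|_2+\|R_2\|_2)$
in total variation.
\end{lemma}

\begin{proof}
The residuals vanish at the true instance and $\beta_0$, so (\ref{eq:pert}) gives $\|R_1\|_\infty+\|R_2\|_\infty\le C\varepsilon$.

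We first correct the transitions. Put $q^\beta=d'\pi_\theta$ and
\begin{align*}
K_0&=d'-\int q^\beta\,T'(\cdot|x)\,dx=\int R_2\,T'(\cdot|x)\,dx,\\
K_1&=\omega_\eta d'-\int\rho_\beta q^\beta\,T'(\cdot|x)\,dx=-R_1+\int\rho_\beta R_2\,T'(\cdot|x)\,dx .
\end{align*}
Both functions have $\nu$-integral zero. Since $\pi\ne\pi_0$, the function $\rho_{\beta_0}$ is not constant. So for small $\varepsilon_0$ the Gram matrix of $1$ and $\rho_\beta$ in $L^2(q^\beta)$ has a uniformly bounded inverse. This provides uniformly bounded $\iota_0,\iota_1\in\mathrm{span}\{1,\rho_\beta\}$ with $\int\iota_i\,\rho_\beta^{\,l}\,q^\beta\,dx=\one\{i=l\}$ for $i,l\in\{0,1\}$. Set
\[
T''(s'|x)=T'(s'|x)+\iota_0(x)K_0(s')+\iota_1(x)K_1(s').
\]
For small $\varepsilon_0$ this is a transition density bounded away from zero. Under $T''$, the density $d'$ is invariant for $\pi_\theta$. Since $\rho_\beta q^\beta=\omega_\eta d'\pi$, the function $\omega_\eta d'$ is invariant for $\pi$.

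Next we correct the policies. Let $q_j'$ and $\tilde q_j$ be the stationary state-action densities of $\pi_j'$ under $T'$ and $T''$, and set
\[
q_j''=\tilde q_j+q^\beta-\sum_lw_l\tilde q_l=q_j'+(\tilde q_j-q_j')-R_2-\sum_lw_l(\tilde q_l-q_l').
\]
The second expression and (\ref{eq:pert}) show that $q_j''$ is bounded away from zero. The first shows that it has integral one and satisfies the linear stationarity equation
\[
\int q_j''(x)\,T''(s'|x)\,dx=\int q_j''(s',a)\,\mu(da).
\]
So $q_j''$ is the stationary density of the policy $\pi_j''(a|s)\propto q_j''(s,a)$. Because $\sum_jw_jq_j''=q^\beta$, the new instance has pooled state density $d'$ and mixed policy $\pi_\theta$. It therefore satisfies (\ref{eq:model}) with parameter $\beta$.

By construction and (\ref{eq:pert}), for $r\in\{2,\infty\}$,
\[
\|T''-T'\|_r+\max_j\|\pi_j''-\pi_j'\|_r\le C(\|R_1\|_r+\|R_2\|_r).
\]
The case $r=\infty$ gives membership in $\mathcal N(C\varepsilon)$. All densities are bounded above and below, so the case $r=2$ bounds the Kullback--Leibler divergence of each step by $C(\|R_1\|_2+\|R_2\|_2)^2$. The chain rule and Pinsker's inequality finish the proof.
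\end{proof}

\subsection{The Lower Bound}

We first construct a hard family in which each trajectory has its own transition law. We then imitate this family by a mixture of instances that have one common transition law.

Let $\sigma^2=c^\top V^\star c$, which we may assume is positive. Fix $H,\delta>0$, and let $|t|\le H/\sqrt N$. Below, constants $C$ do not depend on $H$ or $\delta$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on them, and are uniform in $t$.

\emph{Step 1: a least favorable direction.} Put $b=V^\star c$ and $\beta_t=\beta_0+tb$. For $g\in\mathcal G$, the Cauchy--Schwarz inequality and (\ref{eq:Vstar}) give
\[
|b^\top\dot g|\le\sigma(\dot g^\top V^\star\dot g)^{1/2}\le\sigma\|\Pi Mg\|.
\]
By the Riesz representation theorem, there is $\xi\in\Xi$ with $\|\xi\|\le\sigma$ and $E[\xi Mg]+b^\top\dot g=0$ for all $g\in\mathcal G$.

Write $\xi=u_j(x)+v_j(x,s')$ with $u_j=E[\xi|j,x]$. Then $\int u_j\pi_j\,d\mu=0$ and $\int v_jT\,d\nu=0$, and $v_j$ does not depend on $j$ when $x\in X_0$. Truncating and recentering $u_j$ and $v_j$ preserves these three properties. From now on $u_j,v_j$ denote bounded functions obtained in this way, such that $\xi_\delta=u_j+v_j$ satisfies $\|\xi_\delta-\xi\|\le\delta$. By Lemma~\ref{lem:mart},
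\begin{equation}\label{eq:almost}
|E[\xi_\delta Mg]+b^\top\dot g|\le C\delta(\|f\|_2+\|h\|_2).
\end{equation}

\emph{Step 2: auxiliary chains.} Let $p_l(x)=Q(j=l\,|\,x)$ and $\bar v=\sum_lp_lv_l$. For large $N$,
\[
k_j^t(x,s')=\pi_j(a|s)\,T(s'|x)\,\big(1+t\xi_\delta+t^2u_j\bar v\big)
\]
is a conditional density of $(a,s')$ given $s$. Its action density is $\pi_j(1+tu_j)$. Let $\mathbb P^t$ be the data law of these chains, $d_j^t$ their stationary densities, and $E^t$ the pooled stationary mean. By (\ref{eq:pert}), $\|d_j^t-d_j\|_\infty=O(|t|)$.

The term $U_j(s')-U_j(s)$ has mean zero under any stationary chain, and $\sum_jw_jE_jg=0$. So $E^tg=E^tMg$ for $g\in\mathcal G$. Since $E[Mg|j,s]=0$,
\[
E^tg=E\Big[\frac{d_j^t(s)}{d_j(s)}\big(t\xi_\delta+t^2u_j\bar v\big)Mg\Big].
\]
Expanding $g_{\beta_t}$ in $t$ as well, we get
\begin{equation}\label{eq:lin}
E^tg_{\beta_t}=t\big(E[\xi_\delta Mg]+b^\top\dot g\big)+O(t^2)(\|f\|_2+\|h\|_2).
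\end{equation}
By (\ref{eq:almost}) and duality, the residuals of the auxiliary chains at $\beta_t$ satisfy
\begin{equation}\label{eq:rest}
\|R_1^t\|_2+\|R_2^t\|_2\le C\delta|t|+O(t^2).
\end{equation}

\emph{Step 3: one common transition law.} Take nested sequences of finite Borel partitions of $S$ and of $A$ that separate points. Let $\zeta_1,\dots,\zeta_m$ be random functions of $x$ that are constant on the cells of the $n$th product partition, with all values independent and uniform on $\{-1,1\}$. Since $\pi\ne\pi_0$, the measure $\mu$ is not a point mass, so $\sup_a\mu\{a\}<1$. Define the bounded functions
\begin{align*}
\Gamma_{jl}(x)&=\one\{x\notin X_0\}\,\frac{\pi_j(a|s)\big(\one\{j=l\}-p_l(x)\big)}{1-\mu\{a\}},\\
G_j(x)&=\sum_l\Big(\zeta_l(x)\Gamma_{jl}(x)-\int\zeta_l(s,a')\Gamma_{jl}(s,a')\,\mu(da')\Big).
\end{align*}
As a function of $j$, the product $w_jd_j\pi_j$ is proportional to $p_j$. Hence $\sum_jw_jd_j\Gamma_{jl}=0$ and
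\begin{equation}\label{eq:cancel}
\textstyle\sum_jw_j\,d_j(s)\,G_j(x)=0 .
\end{equation}
With $\tau=N^{-1/4}$, set
\[
\pi_j^\zeta=\pi_j(1+tu_j)+\tau G_j,\qquad
T^\zeta=T\Big(1+t\bar v+\frac t\tau\,\one\{x\notin X_0\}\sum_l\zeta_l(x)v_l\Big),\qquad k_j^\zeta=\pi_j^\zeta T^\zeta .
\]
For large $N$ this is an instance within $O(N^{-1/4})$ of the true one, uniformly in $n$ and $\zeta$. Its transition law does not depend on $j$.

Hold $N$ and $t$ fixed, and let $n\to\infty$. The cell $A_n(a)$ containing $a$ decreases to $\{a\}$, so
\[
\EE_\zeta[G_j(x)\zeta_l(x)]=\Gamma_{jl}(x)-\int_{A_n(a)}\Gamma_{jl}(s,a')\,\mu(da')\ \to\ (1-\mu\{a\})\Gamma_{jl}(x).
\]
Since $v_j=\bar v$ on $X_0$, it follows that
\[
\EE_\zeta k_j^\zeta\to\pi_jT\big[(1+tu_j)(1+t\bar v)+t(v_j-\bar v)\big]=k_j^t .
\]
We claim that for every $r$, almost every $(x_1,\dots,x_r)$, and all $j_i$ and $s_i'$,
\begin{equation}\label{eq:prod}
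\EE_\zeta\prod_{i=1}^rk^\zeta_{j_i}(x_i,s_i')\to\prod_{i=1}^rk^t_{j_i}(x_i,s_i').
\end{equation}
Almost everywhere, each $s_i$ that is not an atom of $\nu$ differs from the other states among $x_1,\dots,x_r$, and the same holds for actions and $\mu$. There are two cases.
\begin{itemize}
\item If $s_i$ is not an atom, factor $i$ involves only the signs above the state cell of $s_i$. For large $n$ no other factor involves them.
\item If $s_i$ is an atom, then $\Gamma_{jl}(s_i,\cdot)$ vanishes on the atoms of $\mu$. Let $\mu_c$ be the atomless part of $\mu$. The integrals in $G_j(x_i)$ have mean zero and variance at most $C\sum_{\rm cells}\mu_c(\text{cell})^2\to0$, so we may delete them. What remains of factor $i$ is deterministic if $a_i$ is an atom. Otherwise it involves only the signs of the cell of $x_i$, which for large $n$ no other remaining factor involves.
\end{itemize}
After these deletions the factors are bounded, and they are independent for large $n$. This proves (\ref{eq:prod}).

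The likelihood of the data is a product of the form (\ref{eq:prod}). By bounded convergence, the mixture over $\zeta$ of the data laws tends to $\mathbb P^t$ in total variation.

\emph{Step 4: residuals of the random instances.} The $r$-step state density of $k_j^\zeta$, started from $\nu$, is an integral of a product of the form (\ref{eq:prod}). So is its square. It therefore converges in $L^2(\zeta\times\nu)$ to the $r$-step density of $k_j^t$. The $r$-step densities approach the stationary ones uniformly in $n$ and $\zeta$, so $d_j^\zeta\to d_j^t$ in $L^2(\zeta\times\nu)$. The same argument, with the bounded weight $\Delta_{\beta_t}$ on the last step, gives $R_1^\zeta\to R_1^t$ in $L^2(\zeta\times\nu)$.

For the second residual, (\ref{eq:cancel}) gives
\[
R_2^\zeta=\sum_jw_jd_j^\zeta\big(\pi_j(1+tu_j)-\pi_{\theta_t}\big)+\tau\sum_jw_j(d_j^\zeta-d_j)G_j .
\]
The first sum converges to $R_2^t$. The norm of the second term has upper limit $O(\tau|t|)$. Together with (\ref{eq:rest}), this yields
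\[
\limsup_{n\to\infty}\sqrt N\,\EE_\zeta\big(\|R_1^\zeta\|_2+\|R_2^\zeta\|_2\big)\le C\delta H+o(1),
\]
where $o(1)$ refers to $N\to\infty$.

Apply Lemma~\ref{lem:repair} to each random instance with $\beta=\beta_t$, and let $\mathbb P^{t,\zeta}$ be the resulting data law. The repaired instance has parameter exactly $\beta_t$. It lies in $\mathcal N(O(N^{-1/4}))$, which is contained in $\mathcal N(\varepsilon_N)$ for large $N$. By Step 3,
\begin{equation}\label{eq:tv}
\limsup_{n\to\infty}\big\|\EE_\zeta\mathbb P^{t,\zeta}-\mathbb P^t\big\|_{\rm TV}\le C\delta H+o(1).
\end{equation}
If $m=1$ or $X_0=S\times A$, then $v_j=\bar v$ everywhere, and we omit all terms that contain $\zeta$. In that case $k_j^\zeta=k_j^t$, and the repaired instance lies in $\mathcal N(O(N^{-1/2}))$. This accounts for the last sentence of the theorem.

\emph{Step 5: the Bayes risk.} Give $t$ the squared-cosine prior on $[-H/\sqrt N,H/\sqrt N]$. Its density vanishes at the endpoints, and its Fisher information is at most $10N/H^2$. The score of $\mathbb P^t$ is a sum of martingale differences $\partial_t\log k_j^t=\xi_\delta+O(|t|)$. So the Fisher information of $\mathbb P^t$ is $N(\|\xi_\delta\|^2+o(1))$.

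The van Trees inequality \citep{gill} says that the Bayes squared error is at least the reciprocal of the sum of the average Fisher information and the information of the prior. Thus, under $\{\mathbb P^t\}$, every estimator $\hat t$ has Bayes risk at least
\[
\frac1{(\sigma+\delta)^2+10/H^2+o(1)}
\]
for the loss $N(\hat t-t)^2$.

Given any estimator $\hat\gamma$, let $\hat t$ be $(\hat\gamma-c^\top\beta_0)/\sigma^2$ clipped to the support of the prior. Since $c^\top\beta_t=c^\top\beta_0+t\sigma^2$, we have $(\hat\gamma-c^\top\beta_t)^2\ge\sigma^4(\hat t-t)^2$. Also $N(\hat t-t)^2\le4H^2$. The maximal risk of $\hat\gamma$ is at least its average over $t$ and $\zeta$, for every $n$. Letting $n\to\infty$ and using (\ref{eq:tv}) with Fatou's lemma, we obtain
\[
\liminf_N\mathcal R_N(c,\varepsilon_N)\ge\sigma^4\Big(\frac1{(\sigma+\delta)^2+10/H^2}-4C\delta H^3\Big).
\]
Let $\delta\to0$ and then $H\to\infty$. The right side tends to $\sigma^2$. \qed

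\section{Proofs of Theorem~\ref{thm:single}, Corollary~\ref{cor:dom} and the Propositions}\label{app:props}

\subsection{Expansions of BCH and EMP}

Let $\phi_0$ be the feature map of a bounded continuous kernel. Both methods minimize $\|E_N[\Delta_{\eta,\theta}\,\phi_0(s')]\|^2$ over $\eta$. BCH takes $\theta=\theta_0$, and EMP takes the pooled maximum likelihood estimate $\hat\theta$. As in the analysis of \citet{chen}, suppose that the estimates are consistent and that $D_\eta=E[\phi_0(s')\nabla_\eta\Delta^\top]$ is injective.

Put $f=D_\eta(D_\eta^*D_\eta)^{-1}c$, which is an instrument. Linearizing the first-order condition and using Lemma~\ref{lem:mart} shows that the error in $c^\top\eta$ is
\[
-E_N[\Delta f]-y_f^\top(\theta-\theta_0)+o_p(N^{-1/2}).
\]
Under $Q$ the action has conditional density $\pi_{\theta_0}$ given $s$, so $\hat\theta-\theta_0=J^{-1}E_N\uu+o_p(N^{-1/2})$. This gives the two expansions used in Section~\ref{sec:compare}.

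\subsection{Proof of Theorem~\ref{thm:single}}

Everything except (\ref{eq:single}) is the case $m=1$ of Theorem~\ref{thm:main}. We may center $h$ so that $E[h|s]=0$, and then $Mh=h$. The condition $\dot g=(c,0)$ says that $f$ is an instrument and $E[h\uu]=y_f$. With $h'=h+E[M(\Delta f)|x]$,
\[
\|Mg\|^2=E\,\mathrm{Var}(M(\Delta f)|x)+\|h'\|^2 .
\]
Here $h'$ ranges over all functions of $x$ with $E[h'|s]=0$ and $E[h'\uu]=y_f+\tilde y_f$. Its norm is smallest at $h'=(y_f+\tilde y_f)^\top J^{-1}\uu$. If $\theta$ is absent, the last constraint disappears and we take $h'=0$. \qed

\subsection{Proof of Proposition~\ref{prop:false} and of the Table}

For $m=1$ we have $Mh_f=h_f$. So $\VE-\VB=2y_f^\top J^{-1}\tilde y_f+y_f^\top J^{-1}y_f$, which is (\ref{eq:diff}).

In the example write $s'=ae$, where $e\in\{-1,1\}$ has mean $\gamma$ and is independent of $(s,a)$. Using $\eta=\alpha\gamma$,
\begin{equation}\label{eq:ex}
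\Delta=\eta(s-s')+\alpha a(1+\eta s),\qquad
\Delta\cdot s'=(e-\gamma)(\alpha+\alpha\eta s+\eta sa)+\gamma\eta sa+\eta^2s .
\end{equation}
Since $E[\partial_\eta\Delta|s']=-s'$, the instruments for $c=-1$ are $f=f_0+s'$ with $f_0\in\mathbb R$. By symmetry, the Gaussian kernel gives $f_0=0$. The states are independent over time, so $Ms=Ms'=s'=a(e-\gamma)+\gamma a$. Hence
\[
M(\Delta f)=(e-\gamma)(\alpha+\alpha\eta s+\eta^2a+\eta sa)+(\gamma\eta^2+\alpha f_0)\,a+\eta(\gamma+\alpha f_0)\,sa .
\]
The three terms are orthogonal, and the first has variance $V_0$. Also $\uu=a$, $J=1$, $y_f=-(\gamma+\alpha f_0)$ and $\tilde y_f=\gamma\eta^2+\alpha f_0$. Therefore
\begin{align*}
\VB(f)&=V_0+(\gamma\eta^2+\alpha f_0)^2+\eta^2(\gamma+\alpha f_0)^2,\\
\VE(f)&=V_0+\gamma^2(1-\eta^2)^2+\eta^2(\gamma+\alpha f_0)^2 .
\end{align*}
Setting $f_0=0$, or minimizing over $f_0$, gives the BCH and EMP rows. Formula (\ref{eq:single}) gives the VEMP rows.

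Both kernel objectives are quadratic in $\eta$ with nondegenerate limits minimized at $\eta_0$, so both estimates are consistent. The argument of Step 2 in Appendix~\ref{app:upper} shows that $\eta^{\rm BCH}-\eta_0=O_*(N^{-1/2})$, so its scaled MSE converges to its asymptotic variance. For EMP, the lower limit of the scaled MSE is at least the asymptotic variance, by Fatou's lemma. Now take $\alpha=\gamma=1/2$. \qed

\subsection{Proof of Corollary~\ref{cor:dom}}

The pair $(f,h_f)$ has $\dot g=(c,\,y_f-E[h_f\uu])=(c,0)$, so it is feasible in (\ref{eq:Vstar}). When $\theta_0$ is given, both $(f,h_f)$ and $(f,0)$ are feasible. Since $\Pi$ is a contraction, Theorem~\ref{thm:main}(i) gives both inequalities.

For the second inequality, the ratio is unbounded as $\gamma\to1$ in Section~\ref{sec:example}. For the first, add to the action a second sign $\tilde a$ that does not affect $T$ and is uniform under $\pi$. Use the policy class $\pi_\theta(a,\tilde a|s)=1+\theta\tilde a$ with $\theta_0=0$. Then $y_f=0$, so $\VE(f)$ equals the variance $\VB(f)$ computed above. The pair $(f,h)$ that attains $V_0$ does not involve $\tilde a$, so it is still feasible. Let $\gamma\to1$ again. \qed

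\subsection{Proof of Proposition~\ref{prop:two}}

Keep $T$, $\pi$ and $\omega_\eta$ from Section~\ref{sec:example}. Take $w_1=w_2=1/2$ and $\pi_j(a|s)=1+\kappa_jsa$, where $\kappa_1=-\kappa_2=\kappa\in(0,1)$. Both $d_j$ and the mixed policy are uniform, so (\ref{eq:ex}) still holds. A single trajectory of the mixed policy has $V^\star=V_0$.

Since $M(s-s')=0$, the constant $f_0$ can be absorbed into $h$. So it suffices to consider $g=\Delta\cdot s'+a(h_0+h_1s)$. Put $a_\circ=a-\kappa_js$. Now $Ms=(a(e-\gamma)+\gamma a_\circ)/(1-\gamma\kappa_j)$. Writing $h_0=r-\gamma\eta^2$ and $\varkappa_j=\kappa_j/(1-\gamma\kappa_j)$, we find
\[
Mg=(e-\gamma)\big(\alpha+\alpha\eta s+\eta^2a+\eta sa+r\varkappa_ja\big)+a_\circ\Big((\gamma\eta+h_1)s+\frac r{1-\gamma\kappa_j}\Big).
\]
In the finite instance,
\begin{equation}\label{eq:gap}
Mg-\Pi Mg=r\,(e-\gamma)\,a\,\big(\varkappa_j-E[\varkappa_j|s,a]\big),
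\end{equation}
which is nonzero whenever $r\ne0$. The choice $h_1=-\gamma\eta$ minimizes $\|Mg\|^2$ for every $r$. With this choice, $\|Mg\|^2$ is a strictly convex quadratic in $r$. At $r=0$ it has value $V_0$ and derivative
\[
2(1-\gamma^2)\,E[(\alpha\eta\kappa_j+\eta^2)\varkappa_j]=\frac{2(1-\gamma^2)\kappa^2(\alpha\eta+\gamma\eta^2)}{1-\gamma^2\kappa^2}>0 .
\]
So its minimizer is not zero, and $V_{\rm fin}<\min\|Mg\|^2<V_0$.

After the uniform coordinate is appended, $X_0$ is empty and $\Pi$ is the identity. Consider stationary trajectories, and condition $E_Ng$ on the original states and actions. This replaces $f$ and $h$ by their averages over the new coordinate. It leaves $\dot g$ unchanged and does not increase the variance. Hence $V_{\rm cont}=\min\|Mg\|^2$, which proves the two strict inequalities.

Finally, take a smooth submodel of the enlarged instance, with score $\xi$ and with derivative $b$ of $\eta$. The calculation leading to (\ref{eq:lin}) gives $E[\xi Mg]=-b\dot g=b$ for the functions $g$ above. The transition law is common to both trajectories, so $\xi$ is a function of $(j,x)$ plus a function of $(x,s')$. It is therefore orthogonal to the right side of (\ref{eq:gap}). The Cauchy--Schwarz inequality, with $g$ optimal for the finite instance, gives $b^2\le\|\xi\|^2V_{\rm fin}$. \qed

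\end{document}
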